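# Submodular Function Minimization with Local Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular function minimization from $T$ noisy pairwise comparisons in which the two compared sets differ in at most $k$ of the $n$ elements. For every three times continuously differentiable transfer function $\rho$ with positive derivative, we give an algorithm with error
$$O\!\left(\frac{n^{3/2}}{\rho'(0)\sqrt{kT}}\right)+O_\rho\!\left(\frac{n\log^3 n}{\sqrt T}\right).$$
The constant in the first term is universal, and we prove a lower bound of the same order as that term. This determines the minimax error up to constant factors for all $k=O(n/\log^6 n)$, and up to $O(\log^3 n)$ for the remaining $k$. Sho & Ito (2026) obtained matching bounds only for a linear $\rho$ and constant $k$. For the sigmoid transfer function, our bound replaces their rate $T^{-2/5}$ by the rate $T^{-1/2}$ that they conjectured. We also show that local comparisons cannot achieve vanishing error when $\rho$ is unknown.

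## 1 Introduction

A function $f$ on the subsets of $[n]=\{1,\dots,n\}$ is *submodular* when $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ always holds. Sho & Ito (2026) introduced submodular function minimization (SFM) with a *dueling oracle*. Given two sets, this oracle returns a random sign whose mean is a *transfer function* $\rho$ applied to the difference of their values. The model describes applications, such as recommendation and pricing, in which preferences are easier to observe than scores.

For a linear $\rho$, Sho and Ito achieved error $O(n^{3/2}/\sqrt T)$ with $T$ duels. They proved this optimal when the compared sets differ in $O(1)$ elements, and gave the lower bound $\Omega(n/\sqrt T)$ for arbitrary duels. They left three questions open:

1. Is the rate $T^{-1/2}$ attainable for nonlinear $\rho$?
2. What is the dependence on $n$ when the restriction on the compared sets is relaxed?
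3. Must $\rho$ be known?

Call an algorithm *$k$-local* if the two sets in each duel differ in at most $k$ elements. We show that the optimal error of $k$-local algorithms has order $n^{3/2}/(\rho'(0)\sqrt{kT})$ over almost the whole range of $k$ (Theorems 2–5). Doubling the number of elements in which the sets may differ is therefore worth as much as doubling the number of duels. To leading order, only the slope of $\rho$ at zero matters. This answers the first question for smooth $\rho$, and the second up to a logarithmic factor that appears only when $k$ is close to $n$. Theorem 6 answers the third question for $k\le n/4$: knowledge of $\rho$ is necessary.

**Table 1:** Error bounds for a fixed transfer function, in the range where they are below a constant. Our results for general $\rho$ assume $\rho\in C^3$ and $\rho'>0$.

| | Sho & Ito (2026) | This paper, any $k$ |
|---|---|---|
| Upper bound, linear | $n^{3/2}/\sqrt T$ | $n^{3/2}/\sqrt{kT}+n\log^3 n/\sqrt T$ |
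| Upper bound, sigmoid | $n^{7/5}/T^{2/5}$ | same |
| Upper bound, general | $n^{4/3}/T^{1/3}$ | same |
| Lower bound | $n^{3/2}/\sqrt T$ for $k=O(1)$; $n/\sqrt T$ for $k=n$ | $n^{3/2}/\sqrt{kT}$ |

To gain the factor $\sqrt k$, one duel must carry information about $k$ coordinates of a subgradient. We cut the sorted current point into blocks of at most $k$ elements, perturb it at random, and compare sets that differ inside one block. The difficulty is bias: a perturbation of the required size $k/n$ can raise the objective by far more than the target error.

We avoid this bias by letting past iterates decide which coordinates may be perturbed independently. Two coordinates receive the same noise until a sampled level set of an earlier iterate separates them. An uncrossing inequality then bounds the bias by half of the algorithm's own average error. The inequality adapts the argument of Razborov (1992) on submodular complexity measures. Differences between coordinates that have not been separated are estimated with higher variance. These differences are small on average, and an entropy-like regularizer makes the extra variance affordable.

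For nonlinear $\rho$, Sho and Ito repeat each duel a fixed number of times and reduce the remaining bias with Firth's method. We use a random number of repetitions, which removes the bias entirely. The estimators are built from classical tools: inverse binomial sampling (DeGroot, 1959; see Mendo, 2024, for log odds) and randomized multilevel debiasing (Rhee & Glynn, 2015; Blanchet & Glynn, 2015).

### 1.1 Related work

**Submodular minimization with noisy values.** Hazan & Kale (2012) and Ito (2019) apply stochastic gradient methods to the Lovász extension. Ito's error bound is $O(n^{3/2}/\sqrt T)$, and the algorithms of Sho & Ito (2026) follow this approach. Farzin et al. (2026) combine spherical smoothing with random thresholds in an online setting, with regret of order $T^{3/4}$, or $T^{2/3}$ under small drift.

**Convex optimization with noisy values.** Obozov et al. (2026) minimize a bounded convex function on any $n$-dimensional convex body with $\tilde O(n^{2+1/\sqrt2}/\epsilon^2)$ noisy values. For a linear $\rho$, dueling against $\varnothing$ turns this into error $\tilde O(n^{1.354}/\sqrt T)$, but these duels are not local. General convex functions need about $n^{5/2}/\epsilon^2$ values for small $\epsilon$ (Rajaraman & Han, 2026; Obozov et al., 2026). Convexity alone therefore cannot give our bound for $k\gg\sqrt n$.

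**Exact comparisons.** Cohen-Addad et al. (2026) study combinatorial optimization with noiseless comparisons, and Fox & Woodruff (2026) minimize symmetric submodular functions in that model. Such comparisons carry no information about magnitudes, so those results do not overlap with ours.

## 2 Preliminaries

Throughout, $n\ge2$ and $L=\log_2(2n)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_\rho$ depends only on $\rho$. We write $\mathbf 1_X$ for the indicator vector of $X$, and $\mathcal K=[0,1]^n$.

### 2.1 Lovász extension

Our functions take values in an interval of length one. The oracle sees only differences, so for the upper bounds we shift $f$ to have $f(\varnothing)=0$. For an ordering $\pi$ of $[n]$, let $g^\pi_i=f(P\cup\{i\})-f(P)$, where $P$ is the set of elements preceding $i$. The Lovász extension is
$$\hat f(y)=\max_\pi\,\langle g^\pi,y\rangle\qquad(y\in\mathbb R^n).$$
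We use the following standard facts (Lovász, 1983; Bach, 2013). Any $\pi$ that sorts $y$ decreasingly attains the maximum. The function $\hat f$ is positively homogeneous and subadditive, with $\hat f(\mathbf 1_X)=f(X)$ and $\hat f(y+\alpha\mathbf 1)=\hat f(y)+\alpha f([n])$. For $y\in[\alpha,\alpha']^n$,
$$\hat f(y)=\alpha f([n])+\int_\alpha^{\alpha'}f(\{i:y_i>z\})\,dz.\tag{1}$$
Consequently, for the coordinatewise maximum and minimum,
$$\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y').\tag{2}$$
With $X=\{i:g_i^\pi>0\}$ we also obtain
$$\|g^\pi\|_1=2\langle g^\pi,\mathbf 1_X\rangle-f([n])\le 2f(X)-f(\varnothing)-f([n])\le2.\tag{3}$$
A *random level set* of $m\in\mathcal K$ is $X=\{i:m_i>z\}$ with $z$ uniform in $[0,1]$. It satisfies $\mathbb E\mathbf 1_X=m$ and $\mathbb Ef(X)=\hat f(m)$.

### 2.2 Partitions

For a partition $\mathcal P$ of $[n]$, let $\Pi_{\mathcal P}$ replace each coordinate of a vector by the average over its cell. *Refining $\mathcal P$ by $X$* replaces each cell $U$ by the nonempty sets among $U\cap X$ and $U\setminus X$. Put
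$$\mathrm{sp}(\mathcal P,X)=\sum_{U\in\mathcal P}\min\{|U\cap X|,|U\setminus X|\}.$$
Part (a) below is the usual smaller-half argument (Hopcroft, 1971).

**Proposition 1.** *(a) Along any sequence of successive refinements, the values of $\mathrm{sp}$ sum to at most $nL$.*

*(b) If $\mathcal P'$ is $\mathcal P$ refined by $X$, then $\|(\Pi_{\mathcal P'}-\Pi_{\mathcal P})m\|_1\le2\,\mathrm{sp}(\mathcal P,X)$ for all $m\in\mathcal K$. In particular, $\|(I-\Pi_{\mathcal P})\mathbf 1_X\|_1\le2\,\mathrm{sp}(\mathcal P,X)$.*

## 3 Problem statement

The unknown function $f:2^{[n]}\to[0,1]$ is submodular. A duel on $(S,S')$ returns a fresh, independent sign $o\in\{\pm1\}$ with mean $\rho(f(S)-f(S'))$. The transfer function $\rho:[-1,1]\to[-1,1]$ is odd, increasing and known. We call it *regular* if it is $C^3$ with $\rho'>0$ on $[-1,1]$, and we write $a=\rho'(0)$. The two main examples are regular:

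- **Linear:** $\rho(x)=ax$ with $0<a\le1$.
- **Sigmoid:** $\rho(x)=2/(1+e^{-bx})-1$ with $b>0$, so that $a=b/2$.

An algorithm makes at most $T$ adaptively chosen duels and returns a set $\hat S$. Its error is $E_T=f(\hat S)-f^*$, where $f^*=\min f$. For $1\le k\le n$, it is *$k$-local* if every duel satisfies $|S\triangle S'|\le k$. Restriction 1 of Sho & Ito (2026) is the case $k=O(1)$, and $k=n$ imposes no restriction.

Our algorithm uses the oracle only through the following interface.

**Definition 1.** Let $\sigma_0\ge0$ and $\sigma\ge1$. A *$(\sigma_0,\sigma)$-estimator* takes a pair $(S,S')$, makes fresh duels on that pair only, and returns a number $Y$ such that, with $\delta=f(S)-f(S')$,
$$\mathbb EY=\delta,\qquad \mathbb EY^2\le\sigma_0^2+\sigma^2|\delta|,\qquad \mathbb E\exp\big(|Y/\sigma|^{2/3}\big)\le3.$$

The last condition implies $\mathbb EY^2\le C\sigma^2$. We keep two parameters because most of our duels compare nearly equal values. As a result, only $\sigma_0$ enters the leading term.

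## 4 Linear transfer function

For a linear $\rho$, a single duel gives the $(1/a,1/a)$-estimator $Y=o/a$. We state the algorithm for an arbitrary estimator, so that Section 5 can reuse it.

### 4.1 Algorithm

The design rests on the following inequality. It says that mixing in a set $X$ with weight $w$ also allows us, at no further cost, to make noise of size $w/2$ independent across $X$ and its complement.

**Proposition 2.** *Let $u\in\mathbb R^n$, $X\subseteq[n]$ and $w>0$. Let $W,W'$ be independent and identically distributed random vectors with $\|W\|_\infty\le w/2$. Let $W^X$ equal $W$ on $X$ and $W'$ outside $X$. Then*
$$\mathbb E\hat f(u+w\mathbf 1_X+W^X)\le\mathbb E\hat f(u+W)+wf(X).$$

**Parameters.** Rounding $k$ down changes our bounds by a constant factor, so assume $k=2^J$. For a run of $N$ rounds, set
$$r_j=\frac{2^j}{n},\qquad \tau=\Big\lceil\frac{4LN}{n}\Big\rceil,\qquad \tau_j=2^j\tau,\qquad B=\Big\lceil\frac{3n}{k}\Big\rceil,\qquad \Lambda=\frac{3k}{n},$$
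$$\Gamma^2=\frac{\sigma_0^2n^2}{k}+\sigma^2n,\qquad \eta_0=\frac{\sqrt{n/N}}{\Gamma},\qquad \eta=\frac1{\sigma\sqrt N}.$$
Note that $J\le L$ and $B\Lambda\le12$.

**State.** The algorithm keeps partitions $\mathcal P_0,\dots,\mathcal P_J$, each refining the next, where $\mathcal P_0$ consists of singletons. Write $\Pi_j=\Pi_{\mathcal P_j}$. It also keeps a list of weighted sets $(w,X)$, called *anchors*, which define the affine map
$$A(x)=\Big(1-\sum_{(w,X)}w\Big)x+\sum_{(w,X)}w\mathbf 1_X.$$
The regularizer is
$$R(x)=\frac{\|x\|_2^2}{2\eta_0}+\frac1\eta\sum_{j=1}^J\sum_{i=1}^n h\big([(I-\Pi_j)A(x)]_i\big),\qquad h(u)=\Big(|u|+\frac1n\Big)\ln(1+n|u|)-|u|.$$
The function $h$ is a close relative of the hypentropy of Ghai et al. (2020). We write $A_t$ and $R_t$ for these maps at the start of round $t$.

**Noise.** Let $p(\zeta)\propto\exp(-(1-|\zeta|)^{-2})$ be a density on $(-1,1)$. Its score is $\psi(\zeta)=-p'(\zeta)/p(\zeta)=2\,\mathrm{sgn}(\zeta)(1-|\zeta|)^{-3}$. With independent $\zeta_{j,U}\sim p$, put
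$$Z=\sum_{j=1}^J\sum_{U\in\mathcal P_j}\frac{r_j}{2}\,\zeta_{j,U}\mathbf 1_U.\tag{4}$$
Then $\mathbb EZ=0$ and $\|Z\|_\infty\le k/n$. As in one-point gradient estimation (Flaxman et al., 2005), integration by parts will convert values into gradients.

**Blocks.** Given $m\in\mathcal K$, scan the elements in decreasing order of $m_i$. Start a new block when the current one has $k$ elements, or when the next coordinate is more than $k/n$ below the first coordinate of the current block. Each event occurs at most $n/k$ times. After appending empty blocks we therefore have exactly $B$ blocks $D_1,\dots,D_B$.

Let $Q_\beta=D_1\cup\dots\cup D_{\beta-1}$. Let $\mathcal I_\beta$ be an interval of length $\Lambda$ containing $[m_i-k/n,\,m_i+k/n]$ for every $i\in D_\beta$.

---

**Algorithm 1** Minimization with $k$-local duels

Start with no anchors and $\mathcal P_1=\dots=\mathcal P_J=\{[n]\}$. For $t=1,\dots,N$:

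1. Let $x_t$ minimize $R_t+\sum_{s<t}\ell_s$ over $\mathcal K$. Put $m_t=A_t(x_t)$ and form the blocks of $m_t$.
2. Draw $Z$ by (4) and put $y=m_t+Z$. Let $\pi$ list the blocks in order, each sorted by decreasing $y_i$, with ties broken by index.
3. Draw $i$ uniformly from $[n]$, and let $P$ be its set of predecessors in $\pi$. Call the estimator on $(P\cup\{i\},P)$ to obtain $Y_0$. Put $G_0=nY_0\mathbf 1_{\{i\}}$.
4. Draw $\beta$ uniformly from $[B]$ and $z$ uniformly from $\mathcal I_\beta$. Call the estimator on $(Q_\beta\cup\{i\in D_\beta:y_i>z\},\,Q_\beta)$ to obtain $Y$.
5. For $1\le j\le J$ and $U\in\mathcal P_j$, let $\chi_{j,U}=1$ if some $i\in U\cap D_\beta$ has $|y_i-\frac{r_j}2\zeta_{j,U}-z|\le\frac{r_j}2$, and $\chi_{j,U}=0$ otherwise. Put
$$G_j=\sum_{U\in\mathcal P_j}\frac{2B\Lambda}{r_j|U|}\,\psi(\zeta_{j,U})\,\chi_{j,U}\,Y\,\mathbf 1_U.$$
6. Define $\ell_t(x)=\langle G_J,A_t(x)\rangle+\sum_{j=1}^J\langle G_{j-1},(I-\Pi_j)A_t(x)\rangle$.
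7. For $j=1,\dots,J$ in this order, do the following if $\tau_j$ divides $t$. Draw $s$ uniformly from $\{t-\tau_j+1,\dots,t\}$, and draw a random level set $X$ of $m_s$. Add the anchor $(2r_j,X)$, and refine $\mathcal P_1,\dots,\mathcal P_j$ by $X$.

Return a random level set of $m_t$, with $t$ uniform in $[N]$.

---

The total weight of the anchors is at most
$$N\sum_{j=1}^J\frac{2r_j}{\tau_j}=\frac{2JN}{n\tau}\le\frac12,\tag{5}$$
so $A_t$ maps $\mathcal K$ into itself. All duels are $k$-local. Apart from sorting and sampling, each round solves one explicit strongly convex problem in $n$ variables.

### 4.2 Upper bound

**Theorem 1.** *With any $(\sigma_0,\sigma)$-estimator, the expected error of Algorithm 1 is at most*
$$C\left(\frac{\sigma_0\,n^{3/2}}{\sqrt{kN}}+\frac{\sigma\,nL^3}{\sqrt N}\right).$$

With $Y=o/a$, each round uses two duels. Taking $N=\lfloor T/2\rfloor$ gives the following result, which is trivial for $T=1$.

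**Theorem 2.** *For the linear transfer function and all $k$ and $T$, a $k$-local algorithm achieves*
$$\mathbb E[E_T]\le\frac Ca\left(\frac{n^{3/2}}{\sqrt{kT}}+\frac{nL^3}{\sqrt T}\right).$$

## 5 Sigmoid and general transfer functions

### 5.1 Algorithm

Only the estimator changes. Its number of duels is now random, so we stop and return $\varnothing$ if the budget $T$ would be exceeded.

**Sigmoid.** Repeat the duel until a response differs from the first response $o$. Let $\nu\ge1$ be the length of the initial run of equal responses, so that $\nu+1$ duels were made. Return
$$Y=\frac ob\sum_{i=1}^{\nu}\frac1i.\tag{6}$$

**Proposition 3.** *Rule (6) is a $(6/b,\,8(1+1/b))$-estimator. Moreover, $\mathbb E\nu\le2+2e^b|\delta|$ and $\mathbb E\nu^2\le4e^b\,\mathbb E\nu$.*

**Regular $\rho$.** Extend $\rho^{-1}$ to a $C^3$ function $\varphi$ on $[-1,1]$. Let $K$ bound $|\varphi''|$ and $|\varphi'''|$, and put $M=\lceil1+a^2K^2\rceil$. Define
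$$\Psi(z;u,u')=\varphi(z)+\varphi'(z)\Big(\frac{u+u'}2-z\Big)+\frac12\varphi''(z)(u-z)(u'-z).$$
Draw $j\ge0$ with probability $q_j=(1-2^{-3/2})2^{-3j/2}$. Let $z,u,u'$ be independent averages of $M2^j$ responses each. If $j\ge1$, let $z'$ be an independent average of $M2^{j-1}$ responses. Return
$$Y=\frac{\Psi(z;u,u')-\Psi(z';u,u')}{q_j},\tag{7}$$
where the second term is omitted for $j=0$.

**Proposition 4.** *Rule (7) is a $(C/(a\sqrt M),\,C_\rho)$-estimator.*

### 5.2 Upper bound

**Theorem 3.** *For the sigmoid transfer function and all $k$ and $T$, a $k$-local algorithm achieves*
$$\mathbb E[E_T]\le C\,\frac{n^{3/2}}{b\sqrt{kT}}+C\Big(1+\frac1b\Big)e^{b/2}\,\frac{nL^3}{\sqrt T}.$$

**Theorem 4.** *For every regular transfer function and all $k$ and $T$, a $k$-local algorithm achieves*
$$\mathbb E[E_T]\le C\,\frac{n^{3/2}}{\rho'(0)\sqrt{kT}}+C_\rho\,\frac{nL^3}{\sqrt T}.$$

Already for $k=1$, both bounds are $O_\rho(n^{3/2}/\sqrt T)$. In the sigmoid bound of Sho & Ito (2026), a factor exponential in $b$ multiplies the entire error. In Theorem 3 it affects only the second term, and the first term decreases as the comparisons become sharper.

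## 6 Lower bound

Let $P_x$ be the law of a response when the difference in values is $x$. For regular $\rho$, let $r_\rho$ be the largest $r\le1/2$ such that
$$D_{\mathrm{KL}}(P_x\|P_{x'})\le2a^2(x-x')^2\qquad\text{for all }x,x'\in[-r,r].$$
The $\chi^2$ bound $D_{\mathrm{KL}}(P_x\|P_{x'})\le(\rho(x)-\rho(x'))^2/(1-\rho(x')^2)$ shows that $r_\rho>0$, and that $r_\rho=1/2$ in the linear case. In the sigmoid case, the divergence is a Bregman divergence of $u\mapsto\ln(1+e^u)$ between $bx$ and $bx'$. This function has second derivative at most $\min\{1/4,e^{-|u|}\}$, so again $r_\rho=1/2$.

The next theorem extends the Assouad-type argument of Ito (2019) and Sho & Ito (2026) to every $k$.

**Theorem 5.** *For every regular $\rho$ and every $k$-local algorithm, some submodular $f$ has*
$$\mathbb E[E_T]\ge\frac1{16}\min\left\{r_\rho,\ \frac{n^{3/2}}{\rho'(0)\sqrt{kT}}\right\}.$$

When $k=O(n/L^6)$, we have $nL^3=O(n^{3/2}/\sqrt k)$. Theorems 4 and 5 therefore match.

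**Corollary 1.** *Fix a regular $\rho$. For $k=O(n/\log^6n)$ and all $T$, the minimax error of $k$-local algorithms is*
$$\Theta\!\left(\min\left\{1,\frac{n^{3/2}}{\sqrt{kT}}\right\}\right).$$
*For larger $k$, this expression is correct up to a factor $O(\log^3n)$.*

Finally, local algorithms can avoid neither a term containing $e^{b/2}$ nor the need to know $\rho$.

**Theorem 6.** *(a) Let $k<n$, and let $\rho$ be sigmoid with $b\ge1$. Every $k$-local algorithm has $\mathbb E[E_T]\ge\frac1{8b}\min\{1,e^{b/2}/\sqrt T\}$ for some submodular $f$.*

*(b) Let $k\le n/4$. There are two instances with regular transfer functions such that, for every $T$, any $k$-local algorithm that is not told the transfer function has $\mathbb E[E_T]\ge1/12$ on one of them.*

## 7 Conclusion and Open Questions

For regular transfer functions and $k=O(n/\log^6n)$, the number of $k$-local duels needed to reach a small error $\epsilon$ is $\Theta(n^3/(k\epsilon^2))$. Three gaps remain. For $k$ close to $n$, we do not know whether any logarithmic factor is necessary. The second term of Theorem 3 has the right exponential order in $b$ for $k<n$, but its polynomial factor is not matched by Theorem 6. Our upper bounds also do not cover transfer functions that are nonsmooth or have a vanishing derivative.

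## Appendix

## A Omitted proofs

### Proof of Proposition 1

(a) When a cell splits, charge one unit to each element of the smaller part. The cell of a charged element shrinks by a factor of at least two, so each element is charged at most $\log_2n$ times.

(b) Suppose a cell splits into parts of sizes $n',n''$ on which $m$ has averages $\mu',\mu''$. Its contribution to the norm is
$$\frac{2n'n''}{n'+n''}\,|\mu'-\mu''|\le2\min\{n',n''\}.$$
The last claim follows from $\Pi_{\mathcal P'}\mathbf 1_X=\mathbf 1_X$. ∎

### Proof of Proposition 2

Put $y=u+W+2w\mathbf 1_X$ and $y'=u+W'+w\mathbf 1$. Since $\|W-W'\|_\infty\le w$, we have $y\ge y'$ on $X$ and $y\le y'$ outside $X$. Hence
$$y\vee y'=u+w\mathbf 1_X+W^X+w\mathbf 1,\qquad y\wedge y'=u+w\mathbf 1_X+\widetilde W,$$
where $\widetilde W$ equals $W'$ on $X$ and $W$ outside $X$. The vectors $\widetilde W$ and $W^X$ have the same law. Apply (2), cancel $wf([n])$ on both sides, and take expectations:
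$$2\,\mathbb E\hat f(u+w\mathbf 1_X+W^X)\le\mathbb E\hat f(u+W+2w\mathbf 1_X)+\mathbb E\hat f(u+W').$$
By subadditivity, the right side is at most $2\,\mathbb E\hat f(u+W)+2wf(X)$. ∎

### Proof of Theorem 1

Put $\omega=\sqrt N/n$, and let $C_0\ge1$ be a universal constant chosen in Lemma 4. If $\omega<C_0L^3$, the claim is trivial, because $\sigma\ge1$ and the error is at most one. So assume $\omega\ge C_0L^3$. In particular $N\ge n$, and thus $\tau\le5LN/n$.

Let $x^*$ be the indicator vector of a minimizer of $f$. Let $\mathbb E_t$ denote expectation given the history before round $t$, and put $g_t=\mathbb E_t\,g^\pi$. The four lemmas below control the bias, the gradient estimates, the variation of the iterates inside cells, and the regret.

**Lemma 1.** *With the sum taken over the anchors present at the start of round $t$,*
$$\mathbb E_t\hat f(A_t(x^*)+Z)\le f^*+\sum_{(w,X)}w\,(f(X)-f^*).$$

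*Proof.* Fix the sequence of anchors and put $v=\sum w\mathbf 1_X$. We show by induction on the number of anchors that
$$\mathbb E\hat f(v+Z)\le\sum wf(X),$$
where $Z$ is drawn from the corresponding partitions. With no anchors, $Z$ is a centered multiple of $\mathbf 1$, and both sides vanish.

Suppose the anchor $(2r_j,X)$ is added. Write the old noise as $W+Z'$, where $W$ contains the levels $1,\dots,j$ of (4). Then $\|W\|_\infty\le r_j$, and the new noise has the law of $W^X+Z'$. Condition on $Z'$ and apply Proposition 2 with $u=v+Z'$ and $w=2r_j$. This completes the induction.

Finally, subadditivity gives $\hat f(A_t(x^*)+Z)\le(1-\sum w)f^*+\hat f(v+Z)$. ∎

**Lemma 2.** *In every round, for all $0\le j\le J$ and $i\in[n]$:*

- *(a) $\mathbb E_t\langle g^\pi,y\rangle\ge\hat f(m_t)$.*
- *(b) $\mathbb E_tG_j=\Pi_jg_t$.*
- *(c) $\mathbb E_tG_{j,i}^2\le C\sigma^2/r_j$ and $\mathbb E_t\|G_J\|_2^2\le C\Gamma^2$.*
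- *(d) $\mathbb E_t\exp\big(|G_{j,i}/(24n\sigma)|^{1/3}\big)\le C$.*
- *(e) The true difference $\delta$ in each of the two estimator calls satisfies $\mathbb E_t|\delta|\le2k/n$.*

*These statements hold for every $N\ge1$.*

*Proof.* Define the submodular functions $f_\beta(S)=f(Q_\beta\cup S)-f(Q_\beta)$ for $S\subseteq D_\beta$. Let $F(y)=\sum_\beta\hat f_\beta(y|_{D_\beta})$, which is convex. By the choice of $\pi$ we have $F(y)=\langle g^\pi,y\rangle$, and $g^\pi$ is a subgradient of $F$ at $y$.

(a) The blocks are consecutive in the sorted order of $m_t$, so $F(m_t)=\hat f(m_t)$. The claim follows from Jensen's inequality and $\mathbb E_tZ=0$.

(b) This is immediate for $j=0$. Fix $j\ge1$ and $U\in\mathcal P_j$, and abbreviate $\zeta=\zeta_{j,U}$ and $\chi=\chi_{j,U}$. Applying (1) to each $f_\beta$ on $\mathcal I_\beta$ shows that $F(y)-B\Lambda\,\mathbb E_t[Y\mid Z]$ does not depend on $Z$.

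As a function of $\zeta$, $F(y)$ is Lipschitz, with derivative $\frac{r_j}2\langle g^\pi,\mathbf 1_U\rangle$ almost everywhere. The density $p$ vanishes at $\pm1$, and $\mathbb E\psi(\zeta)=0$. Integration by parts therefore gives
$$\frac{r_j}2\langle g_t,\mathbf 1_U\rangle=\mathbb E_t[\psi(\zeta)F(y)]=B\Lambda\,\mathbb E_t[\psi(\zeta)Y].$$
The indicator $\chi$ is determined by $\beta$, $z$ and the noise variables other than $\zeta$. When $\chi=0$, the pair queried in step 4 is the same for all $\zeta\in(-1,1)$. Hence $\mathbb E_t[\psi(\zeta)(1-\chi)Y]=0$, which proves (b).

(c) Put $H_\beta=\max|f_\beta|$. Consider an ordering that lists the blocks in order and starts each block with a maximizer of $|f_\beta|$. Applying (3) to it gives
$$\sum_\beta H_\beta\le2.\tag{8}$$
Given $\beta$, $z$ and $Z$, the second moment of $Y$ is at most $s_\beta=\min\{C\sigma^2,\ \sigma_0^2+\sigma^2H_\beta\}$. Given $\beta$, the event $\chi=1$ is independent of $\zeta$ and has probability at most $|U\cap D_\beta|\,r_j/\Lambda$. Since $\mathbb E\psi(\zeta)^2\le C$ and $B\Lambda\le12$, for $i\in U$ we obtain
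$$\mathbb E_tG_{j,i}^2\le\frac{C}{r_j|U|^2}\sum_\beta|U\cap D_\beta|\,s_\beta.$$
This is at most $C\sigma^2/r_j$. For $J\ge1$, summing over $i$ and using (8) gives
$$\mathbb E_t\|G_J\|_2^2\le\frac{C}{r_J}\sum_\beta|D_\beta|\,s_\beta\le\frac{Cn}{k}\big(n\sigma_0^2+2k\sigma^2\big)\le C\Gamma^2.$$
For $j=0$ we have $\mathbb E_tG_{0,i}^2\le Cn\sigma^2=C\sigma^2/r_0$. By (3), also $\mathbb E_t\|G_0\|_2^2\le n(n\sigma_0^2+2\sigma^2)$, which covers the case $J=0$.

(d) For $j\ge1$ we have $|G_{j,i}|\le24n\sigma\,|\psi(\zeta)/2|\,|Y/\sigma|$. Therefore
$$|G_{j,i}/(24n\sigma)|^{1/3}\le\tfrac12|\psi(\zeta)/2|^{2/3}+\tfrac12|Y/\sigma|^{2/3}.$$
The product $p(\zeta)\exp(|\psi(\zeta)/2|^{2/3})$ is constant on $(-1,1)$. The claim follows from convexity of the exponential and Definition 1. For $j=0$, replace $\psi(\zeta)/2$ by $1$.

(e) In step 3, (3) gives $\mathbb E_t|\delta|\le2/n$. In step 4, (8) gives $\mathbb E_t|\delta|\le2/B$. ∎

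**Lemma 3.** *Let $u_{t,j}=(I-\Pi_j)m_t$, with $\Pi_j$ as in round $t$. For $1\le j\le J$,*
$$\mathbb E\sum_{t=1}^N\|u_{t,j}\|_1\le3\tau_jnL.$$

*Proof.* Divide the rounds into consecutive epochs of length $\tau_j$. The partition $\mathcal P_j$ is constant during an epoch. At the end of a complete epoch, the first set to refine it is the set $X$ drawn for level $j$. Condition on the history just before this draw. By Jensen's inequality and Proposition 1(b),
$$\sum_{t\in\text{epoch}}\|u_{t,j}\|_1\le\tau_j\,\mathbb E\|(I-\Pi_j)\mathbf 1_X\|_1\le2\tau_j\,\mathbb E\,\mathrm{sp}(\mathcal P_j,X).$$
By Proposition 1(a), the complete epochs contribute at most $2\tau_jnL$ in expectation. An incomplete final epoch contributes at most $\tau_jn$. ∎

**Lemma 4.**
$$\mathbb E\sum_{t=1}^N\big(\ell_t(x_t)-\ell_t(x^*)\big)\le C\big(\Gamma\sqrt n+\sigma nL^3\big)\sqrt N.$$

*Proof.* We use the standard analysis of follow-the-regularized-leader with a changing regularizer. Let $\Phi_t=R_t+\sum_{s<t}\ell_s$, let $\mathcal D_t$ be the Bregman divergence of $R_t$, and put
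$$\Xi_t=\sup_{x\in\mathcal K}\big\{\ell_t(x_t)-\ell_t(x)-\mathcal D_t(x,x_t)\big\}.$$
Optimality of $x_t$ gives $\Phi_t(x)\ge\Phi_t(x_t)+\mathcal D_t(x,x_t)$ on $\mathcal K$. Hence
$$\Phi_t(x)+\ell_t(x)\ge\Phi_t(x_t)+\ell_t(x_t)-\Xi_t.$$
Take $x=x_{t+1}$ for $t<N$ and $x=x^*$ for $t=N$, and sum. Since $R_1\ge0$,
$$\sum_t\big(\ell_t(x_t)-\ell_t(x^*)\big)\le R_N(x^*)+\sum_{t<N}\sup_{\mathcal K}|R_{t+1}-R_t|+\sum_t\Xi_t.\tag{9}$$

*Size and variation of the regularizer.* All arguments of $h$ lie in $[-1,1]$, where $h$ is $L$-Lipschitz and $0\le h\le L$. Thus $R_N(x^*)\le n/(2\eta_0)+nL^2/\eta$.

Adding an anchor of weight $w$ moves $A(x)$ by at most $wn$ in $\ell_1$, and so changes $R$ by at most $2JLwn/\eta$. Refining one partition changes $R$ by at most $2L\,\mathrm{sp}/\eta$, by Proposition 1(b). By (5) and Proposition 1(a), the middle sum in (9) is at most $3nL^3/\eta$.

*Stability.* Let $u,u'\in[-1,1]$, $d=|u-u'|$ and $\kappa=|u|+1/n$. Since $h''(u)=1/(|u|+1/n)$, the Bregman divergence of $h$ satisfies $\mathcal D_h(u',u)\ge d^2/(2(\kappa+d))$. This is at least $d/4$ if $d\ge\kappa$, and at least $d^2/(4\kappa)$ otherwise. Also $d\le2$. So for every real $G$,
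$$G(u-u')-\frac{\mathcal D_h(u',u)}\eta\le\eta G^2\kappa+2|G|\,\mathbb 1\{\eta|G|>1/4\}.$$
Apply this to each coordinate of each term $\langle G_{j-1},(I-\Pi_j)A_t(x)\rangle$ of $\ell_t$. Pair the remaining term $\langle G_J,A_t(x)\rangle$ with the quadratic part of $R_t$. We obtain
$$\Xi_t\le\frac{\eta_0}2\|G_J\|_2^2+\eta\sum_{j=1}^J\sum_iG_{j-1,i}^2\Big(|u_{t,j,i}|+\frac1n\Big)+2\sum_{j=0}^{J-1}\sum_i|G_{j,i}|\,\mathbb 1\{\eta|G_{j,i}|>1/4\}.$$

We now sum over $t$ and take expectations. By Lemma 2(c), the first term contributes at most $C\eta_0\Gamma^2N$.

The vector $u_{t,j}$ is determined before round $t$. By Lemmas 2(c) and 3, the second term contributes at most
$$C\eta\sigma^2\sum_{j=1}^J\frac{3\tau_jnL+N}{r_{j-1}}\le C\eta\sigma^2nL^3N.$$
Here we used $\tau_j/r_{j-1}=2n\tau\le10LN$ and $\sum_j1/r_{j-1}\le2n$.

For the third term, put $\xi=|G_{j,i}|/(24n\sigma)$. The event in the indicator is $\xi>\omega/96$. Since $\xi\le C\exp(\xi^{1/3}/2)$, Lemma 2(d) gives
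$$\mathbb E\big[\xi\,\mathbb 1\{\xi>\omega/96\}\big]\le Ce^{-c\omega^{1/3}}.$$
The contribution is therefore at most $CN\sigma Ln^2e^{-c\omega^{1/3}}$. Choose $C_0$ so large that $Ln^2e^{-c\omega^{1/3}/2}\le1$ whenever $\omega\ge C_0L^3$. The contribution is then at most $CN\sigma/\omega=C\sigma n\sqrt N$.

Substituting these bounds and the values of $\eta_0$ and $\eta$ into (9) proves the lemma. ∎

**Completion of the proof.** Put $\Delta=\mathbb E\sum_t(\hat f(m_t)-f^*)$, so that the expected error is $\Delta/N$. Let $\mathcal W=\sum w(f(X)-f^*)$, summed over all anchors of the run. Every term of $\mathcal W$ is nonnegative. By step 7 and (5),
$$\mathbb E\mathcal W\le\sum_{j=1}^J\frac{2r_j}{\tau_j}\,\Delta\le\frac{\Delta}{2N}.\tag{10}$$

The partitions are nested, so $\Pi_j\Pi_{j-1}=\Pi_j$ and $\Pi_J+\sum_{j=1}^J(I-\Pi_j)\Pi_{j-1}=I$. Each $\Pi_j$ is symmetric, so Lemma 2(b) gives $\mathbb E_t\ell_t(x)=\langle g_t,A_t(x)\rangle$. Using $\langle g^\pi,\cdot\rangle\le\hat f$, Lemma 2(a) and Lemma 1, we get
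$$\begin{aligned}\mathbb E[\ell_t(x_t)-\ell_t(x^*)]&=\mathbb E\langle g^\pi,y\rangle-\mathbb E\langle g^\pi,A_t(x^*)+Z\rangle\\&\ge\mathbb E\hat f(m_t)-f^*-\mathbb E\mathcal W.\end{aligned}$$
Sum over $t$ and apply (10) and Lemma 4:
$$\Delta\le\frac\Delta2+C\big(\Gamma\sqrt n+\sigma nL^3\big)\sqrt N.$$
The theorem follows, since $\Gamma\sqrt n\le\sigma_0n^{3/2}/\sqrt k+\sigma n$. ∎

### Proof of Proposition 3

Let $p=1/(1+e^{-b\delta})$ and $q=1-p$. Then $\Pr(o=1,\nu\ge i)=p^i$ and $\Pr(o=-1,\nu\ge i)=q^i$. Hence
$$\mathbb EY=\frac1b\sum_{i\ge1}\frac{p^i-q^i}{i}=\frac1b\ln\frac pq=\delta.$$
By convexity of the exponential and $|\delta|\le1$,
$$\mathbb E\nu=\frac pq+\frac qp\le2e^{b|\delta|}\le2+2e^b|\delta|.$$
Since $1/p$ and $1/q$ are at most $2e^b$, also $\mathbb E\nu^2\le2(p/q^2+q/p^2)\le4e^b\,\mathbb E\nu$.

Put $\xi=b\max\{|Y|-|\delta|,0\}$. From $b|Y|\le1+\ln\nu$ we get $\mathbb Ee^\xi\le1+2e\le7$. Using $\xi^2\le2e^\xi$,
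$$\mathbb EY^2\le2\delta^2+\frac{2\,\mathbb E\xi^2}{b^2}\le2|\delta|+\frac{28}{b^2}.$$
With $\sigma=8(1+1/b)$ we have $|Y/\sigma|^{2/3}\le(1+\xi)/4$. Jensen's inequality gives $\mathbb E\exp(|Y/\sigma|^{2/3})\le(7e)^{1/4}\le3$. ∎

### Proof of Proposition 4

Put $\mu=\rho(\delta)$. Let $d$ be the largest distance from $\mu$ of the averages used, and put $\xi=M2^jd^2$. Hoeffding's inequality gives $\Pr(\xi>s\mid j)\le8e^{-s/4}$.

Direct differentiation shows that $\partial_z\Psi=\frac12\varphi'''(z)(u-z)(u'-z)$. For $j\ge1$, it follows that
$$|Y|\le\frac{4Kd^3}{q_j}\le7KM^{-3/2}\xi^{3/2}.$$

For $j=0$, let $\bar d=|\mu|+d$, which bounds $|z|$, $|u|$ and $|u'|$. By Taylor's theorem, $\Psi$ is within $4K\bar d^2$ of $\varphi((u+u')/2)$. Since $\varphi(0)=0$ and $\varphi'(0)=1/a$, we get $|\Psi|\le\bar d/a+5K\bar d^2$.

Combine the two cases, using $|\mu|\le\min\{1,C_\rho|\delta|\}$ and $M\ge a^2K^2$:
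$$\mathbb EY^2\le C\Big(\frac1{a^2M}+\frac{K^2}{M^2}\Big)+C_\rho|\delta|\le\frac{C}{a^2M}+C_\rho|\delta|.$$
In both cases $|Y|\le C_\rho(1+\xi)^{3/2}$. The tail condition of Definition 1 therefore holds for a large enough $\sigma=C_\rho$.

It remains to compute the mean. For an average $z$ of $M2^j$ responses, put
$$e_j=\mathbb E\Big[\varphi(z)+\varphi'(z)(\mu-z)+\tfrac12\varphi''(z)(\mu-z)^2\Big],$$
and put $e_{-1}=0$. Since $u$ and $u'$ are independent with mean $\mu$, we have $q_j\,\mathbb E[Y\mid j]=e_j-e_{j-1}$. The variable $Y$ is integrable, so $\mathbb EY=\lim_je_j=\varphi(\mu)=\delta$. ∎

### Proof of Theorem 3

Use rule (6), and put $\kappa=6+8e^bk/n$ and $N=\lfloor T/(2\kappa)\rfloor$. If $N=0$, then $T\le28e^b$ and the bound is trivial. Otherwise $N\ge T/(4\kappa)$.

First run all $N$ rounds without enforcing the budget. By Proposition 3 and Lemma 2(e), the number of duels in a round has conditional mean at most $\kappa$ and conditional second moment at most $Ce^b\kappa$. The conditional means sum to at most $T/2$. Chebyshev's inequality for the martingale of centered costs shows that the run exceeds $T$ duels with probability at most
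$$\min\Big\{1,\frac{Ce^b}{T}\Big\}\le\frac{Ce^{b/2}}{\sqrt T}.$$
Enforcing the budget adds at most this probability to the expected error.

By Theorem 1 and Proposition 3, the error of the full run is at most
$$C\sqrt{\frac\kappa T}\left(\frac{n^{3/2}}{b\sqrt k}+\Big(1+\frac1b\Big)nL^3\right).$$
The claim follows from $\sqrt\kappa\le3+3e^{b/2}\sqrt{k/n}$ and $k\le n$. ∎

### Proof of Theorem 4

Use rule (7) with $N=\lfloor T/(36M)\rfloor$. The case $N=0$ is trivial, and otherwise $N\ge T/(72M)$. By Theorem 1 and Proposition 4, the full run has the claimed error. The factors $\sqrt M$ cancel in the first term, so its constant is universal.

A call at level $j$ makes at most $4M2^j$ duels. The $2N$ levels are independent, with $\mathbb E2^j\le9/4$ and $\Pr(2^j>s)\le s^{-3/2}$ for $s\ge1$. The budget can be exceeded only if the values $2^j$ sum to more than $9N$, which is at least twice the mean of their sum.

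With probability at least $1-2/\sqrt N$, none of these values exceeds $N$. The truncated values $\min\{2^j,N\}$ have second moment at most $C\sqrt N$. By Chebyshev's inequality, the budget is exceeded with probability at most $C/\sqrt N\le C_\rho/\sqrt T$. This is absorbed by the second term. ∎

### Proof of Theorem 5

For $\theta\in\{\pm1\}^n$, consider the modular function
$$f_\theta(S)=\frac12+\gamma\sum_{i\in S}\theta_i,\qquad \gamma=\min\left\{\frac{r_\rho}n,\ \frac1{4a}\sqrt{\frac n{kT}}\right\}.$$
Its values lie in $[0,1]$, and all differences lie in $[-r_\rho,r_\rho]$. Let $\mathbb P_\theta$ be the law of the transcript and output, and let $\theta^i$ be $\theta$ with coordinate $i$ negated. Let $T_i$ count the duels with $i\in S\triangle S'$. Locality gives $\sum_iT_i\le kT$.

Negating $\theta_i$ changes the difference by $2\gamma$ in those $T_i$ duels and leaves the others unchanged. The chain rule gives $D_{\mathrm{KL}}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le8a^2\gamma^2\,\mathbb E_\theta T_i$. By the inequalities of Pinsker and Cauchy–Schwarz,
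$$\frac1n\sum_i\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})\le\sqrt{\frac{4a^2\gamma^2kT}{n}}\le\frac12.$$

The error equals $\gamma\,|\hat S\triangle\{i:\theta_i=-1\}|$. The probabilities of misplacing $i$ under $\theta$ and under $\theta^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$. For uniform $\theta$, the expected error is therefore at least $n\gamma/4$, which proves the claim. ∎

### Proof of Theorem 6

(a) Put $\gamma=\frac1{2b}\min\{1,e^{b/2}/\sqrt T\}$. Consider two functions that equal $1$ on all nonempty proper subsets. Their values at $(\varnothing,[n])$ are $(0,\gamma)$ and $(\gamma,0)$. Both are submodular, because two incomparable sets both have the maximum value.

Since $k<n$, no duel compares $\varnothing$ with $[n]$. So whenever the two response laws differ, the value differences are $1$ and $1-\gamma$, up to order and a common sign. By the second-derivative bound in Section 6, such a duel has divergence at most
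$$\tfrac12(b\gamma)^2e^{-b(1-\gamma)}\le\frac{e}{8T}.$$
The two output laws are thus within total variation $1/2$. Every output has error at least $\gamma$ for one of the two functions, so one expected error is at least $\gamma/4$.

(b) For $\theta\in\{1/2,1/6\}$, let
$$f_\theta(S)=\frac13+\theta\,\frac{\min\{|S|,n-k\}}{n-k}-\frac13\,\mathbb 1\{S=[n]\}.$$
This is a concave function of $|S|$ with values in $[0,1]$, so it is submodular. Pair $f_{1/2}$ with $\rho_1(x)=x/2$. Pair $f_{1/6}$ with a regular $\rho_2$ such that $\rho_2(x)=3x/2$ for $|x|\le1/18$ and $\rho_2(1/3)=1/6$. Such a function exists because $\rho_2(1/18)=1/12<1/6$.

A $k$-local duel between $[n]$ and another set has difference $\pm1/3$ in both instances, and mean response $\pm1/6$. Any other $k$-local duel has difference $\theta u$, where $u$ does not depend on $\theta$ and $|u|\le k/(n-k)\le1/3$. Its mean response is $u/4$ in both instances. The output therefore has the same law in both.

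The output $[n]$ has error $1/6$ for $f_{1/2}$, and every other output has error at least $1/6$ for $f_{1/6}$. One of the two expected errors is at least $1/12$. ∎
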